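# Polynomial-Time Context-Adaptive Stream Mining Pays Half the Curse of Dimensionality if Noisy XOR Is Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream mining system can try to escape the curse of dimensionality by competing with the marginally best classifier, the one whose accuracy given a single one of the $D$ context types is highest. Tekin, Canzian and van der Schaar proposed this benchmark with a regret bound whose time order does not depend on $D$. We ask what time order an efficient learner can have. We consider one learner, fixed numbers of classifiers and context types, independent context types, and accuracies that are $\alpha$-Hölder in the whole context vector. Let $\gamma(\kappa)=(\kappa+\alpha)/(\kappa+2\alpha)$. With unlimited computation, the optimal exponent of the worst-case regret is $\gamma(1)$. We give a polynomial-time bandit algorithm with exponent $\gamma(D/2)$. For $D\ge3$ we prove that no polynomial-time learner has a smaller exponent, assuming that planted $D$-XOR with polynomially small bias is hard below its conjectured threshold. Assuming hardness only at constant noise, the exponent is at least $D/(D+2\alpha)$. Without any hardness assumption, learners restricted to polynomially many statistical queries cannot beat $\gamma(D)$.**

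***Index Terms*—Stream mining, contextual bandits, regret lower bounds, statistical–computational gaps, semidefinite programming.**

## I. Introduction

Items in a data stream often arrive with meta-data, called contexts, that indicate which classifier should process them. With $D$ types of contexts and $\alpha$-Hölder accuracies, learning the best classifier for every context vector costs regret of order $T^{\gamma(D)}$ over $T$ time slots [2], [3], where

$$\gamma(\kappa):=\frac{\kappa+\alpha}{\kappa+2\alpha}.$$

This is nearly linear when $D$ is large.

Tekin, Canzian and van der Schaar [1] proposed a more modest goal. Each context type is used on its own to estimate the accuracy of each classifier, and the benchmark follows the highest of these *marginal* accuracies. For their algorithm ACAP they state a regret exponent that does not depend on $D$. It is about $0.781$ for $\alpha=1$.

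The benchmark is chosen by marginal accuracies, but it is rewarded according to joint accuracies. When the marginals nearly tie, it can collect a reward that comes from an interaction of all $D$ types and is invisible in each of them. We show that finding this reward is statistically a one-dimensional problem, whereas for efficient learners it behaves like a problem of dimension $D/2$.

Our results concern a single learner, independent context types and jointly Hölder accuracies.

- A polynomial-time algorithm that observes only the reward of the classifier it calls has regret $\tilde O(T^{\gamma(D/2)})$. With unlimited computation the same scheme has regret $\tilde O(T^{\gamma(1)})$, which is optimal up to logarithms (Theorems 1 and 2).
- For $D\ge3$, the exponent $\gamma(D/2)$ is optimal in polynomial time under a small-bias planted XOR hypothesis. The constant-noise hypothesis alone forces the exponent to tend to one as $D$ grows (Theorem 3).
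- Statistical-query learners have exponent at least $\gamma(D)$, unconditionally (Theorem 2).

Section II reviews earlier work, and Section III sets up the problem. Section IV presents the algorithm, Section V the lower bounds, and Section VI concludes. Proofs are collected in the Appendix.

## II. Related Work

Dimension-free regret is usually obtained by assuming that rewards have low-dimensional structure, such as a few relevant types [4], sparsity [5] or a single index [6]. In [1], and here, the structure is in the benchmark instead. Table I summarizes the comparison.

| | Benchmark | Learner | Regret exponent |
|---|---|---|---|
| [2], [3] | jointly best | efficient | $\gamma(D)$, tight |
| [1] | marginally best | efficient | stated free of $D$; see Remark 1 |
| This work | marginally best | unrestricted | $\gamma(1)$, tight |
| This work | marginally best | polynomial time | $\gamma(D/2)$, conditionally tight |
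| This work | marginally best | statistical queries | at least $\gamma(D)$ |

TABLE I. Comparison with related work. The last three rows assume Definition 1.

After discretization, the benchmark is a priority ranking of sleeping experts [7]. Kanade and Steinke [8] gave evidence that competing with rankings is hard when many experts are awake. Hazan, Kale and Shalev-Shwartz [9] solved the case of two awake experts efficiently under full feedback, using a logarithmic-norm decomposition of comparisons. Lemma 2 uses the same idea.

The closest computational results are those of Daniely, Linial and Shalev-Shwartz [10] on sparse halfspaces and of Barak and Moitra [11] on tensor completion. Both connect sample complexity to random constraint satisfaction, and we take that connection from them. Neither treats smoothness or bandit feedback. Lemma 1 is a weighted form of the Rademacher bound in [11]. Its proof combines known techniques: the Cauchy–Schwarz trick [12], a heavy/light split [13] and diagonal reweighting [14].

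The main obstacle in our upper bound is bandit feedback. Given a relaxation with sample complexity $m^{D/2}$ on a grid of side $m$, the usual analysis of uniform exploration yields only the exponent $1-\alpha/(D/2+3\alpha)$. We remove this loss by estimating rarely called classifiers on coarser cubes. The algorithm builds on policy elimination [15] and log-barrier exploration [16], and is related in spirit to chaining under partial feedback [17]. Our statistical-query argument follows [18].

## III. Problem Formulation

Fix $D\ge2$, $K\ge2$, $\alpha\in(0,1]$ and $L>0$. Constants $c,C$ may depend on these and may change from line to line.

### A. Contexts, classifiers and accuracies

We use the model of [1] with one learner and $K$ classifiers. The pairs $(x_t,r_t)\in[0,1]^D\times\{0,1\}^K$ are i.i.d. with unknown law $J$. Here $r_{t,k}=1$ means that classifier $k$ labels the data of slot $t$ correctly. Every such law can occur: let the data be a vector of $K$ bits and let classifier $k$ output bit $k$.

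The learner knows $T$, $\alpha$ and $L$. It selects $a_t$ from $x_t$ and its past observations, and then observes $r_{t,a_t}$. Our upper bound uses only that rewards lie in $[0,1]$, so it also covers known classification costs after rescaling.

The joint and marginal accuracies are $\pi_k(x):=\mathrm E[r_k\mid x]$ and $\pi_k^d(x^d):=\mathrm E[r_k\mid x^d]$.

*Definition 1:* **Smooth streams with independent types.** We write $J\in\mathcal J$ if the context distribution $H$ is a product measure and, for all $k,x,x'$,
$$|\pi_k(x)-\pi_k(x')|\le L\|x-x'\|_\infty^\alpha .$$

Integrating out $D-1$ types shows that these streams have the similarity property of [1], which is the Hölder condition on each $\pi_k^d$. Remark 1 explains why that property alone is not enough.

### B. The benchmark and the regret

The marginally best classifier $k^*(x)$ is the smallest $k$ that maximizes $\max_d\pi_k^d(x^d)$. Let $V^*:=\mathrm E\,\pi_{k^*(x)}(x)$. The regret of [1], averaged over contexts, is
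$$R(T):=TV^*-\mathrm E\sum_{t=1}^Tr_{t,a_t}.$$
We study its worst case over $\mathcal J$.

### C. Restricted learners and the hardness hypothesis

A *polynomial-time learner* is a randomized algorithm whose total running time is polynomial in $T$.

A *statistical-query learner* sees the contexts but no individual rewards. It may ask at most $T^{c_1}$ adaptive queries, for a fixed $c_1$. A query is a bounded function $\phi(x,r)$. The answer may be any number within $\sqrt{\mathrm{Var}(\phi)/T}$ of $\mathrm E\phi$, which is the standard error of an average over the whole stream. Its running time is unrestricted.

In planted $D$-XOR there is a uniform secret $u\in\{\pm1\}^N$. A sample is a uniform $D$-subset $S\subset[N]$ together with a sign of conditional mean $\delta\prod_{j\in S}u_j$. Under the null distribution the signs are fair.

*Definition 2:* **Hypothesis XOR$(D,\beta)$.** Let $\delta=\frac12N^{-\beta}$. For every $\eta>0$, no randomized polynomial-time test on $N^{D/2+2\beta-\eta}$ independent samples distinguishes planted from null with advantage bounded away from zero for all large $N$.

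The hypothesis places the computational threshold at $N^{D/2}/\delta^2$ samples. The case $\beta=0$ is the sparse noisy parity assumption, which goes back to [19] and is supported by sum-of-squares lower bounds [20]. The family with small bias, which extends to tensor PCA, is studied in [21]. These hypotheses are unproved, and we use them only for Theorem 3 and its consequences.

## IV. Learning the Benchmark Through a Relaxation

### A. The MER algorithm

We call the algorithm *Multiscale Elimination over a Relaxation* (MER). It can use either of two convex sets of tensors on $[s]^D$.

- $\mathcal C_s$ is the convex hull of the tensors $u^1\otimes\dots\otimes u^D$ with $u^d\in[-1,1]^s$.
- $\mathcal S_s$ is its semidefinite relaxation. Take $Ds$ symbols $(d,j)$, and identify $i\in[s]^D$ with the set $\{(d,i_d):d\le D\}$. Then $P\in\mathcal S_s$ if there are numbers $y_S$, $|S|\le2D$, such that $y_\emptyset=1$, $(y_{S\triangle S'})_{|S|,|S'|\le D}\succeq0$ and $P_i=y_i$ for all $i$.

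We have $\mathcal C_s\subset\mathcal S_s\subset[-1,1]^{[s]^D}$. Let $(\mathcal R_s,\kappa)$ stand for either $(\mathcal C_s,1)$ or $(\mathcal S_s,D/2)$, and put $\|Z\|_{\mathcal R}:=\max_{P\in\mathcal R_s}|\langle Z,P\rangle|$.

Let $m=2^{\bar\ell}$ be the smallest power of two with $m^{\kappa+2\alpha}\ge T$. Divide the context space into $m^D$ equal *cells* $i\in[m]^D$. A *cube of level* $\ell\in\{0,\dots,\bar\ell\}$ is a dyadic cube of side $2^{-\ell}$, and $Q^+$ denotes the parent of a cube $Q$. Set
$$\epsilon=m^{-\alpha},\qquad \tau_Q=\epsilon\,2^{\ell\alpha}\ \text{ for $Q$ of level }\ell,\qquad \Lambda=D\lceil\log_2(Dm)\rceil^{D-1},$$
$$\lambda=\lceil C_1\log T\rceil,\qquad \Delta_n=C_2(\log T)^{D+1}\sqrt{m^\kappa/n},$$
where $C_1$ and then $C_2$ are chosen large enough.

A *policy* $p$ gives a distribution $(p_k(i))_k$ over classifiers for each cell. Its value is
$$V(p)=\sum_{i,k}H(i)\,p_k(i)\,\pi_k(i),$$
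where $\pi_k(i)$ is the mean of $\pi_k$ on the cell, or its value at the center if $H(i)=0$. Let $\mathcal P$ be the set of policies with $p_k\in\Lambda\mathcal R_m$ for all $k$.

MER acts arbitrarily for $n_0=m\lambda$ slots and sets $\mathcal V=\mathcal P$. For $n=n_0,2n_0,4n_0,\dots$ it runs the following epoch on slots $n+1,\dots,2n$, stopping at time $T$.

1. **Estimate the contexts.** Let $N_{d,j}$ count the first $n$ contexts whose type-$d$ value lies in interval $j$. Put $G_d(j)=(N_{d,j}+\lambda)/(n+m\lambda)$ and $G=\prod_dG_d$. Write $p_k(Q)$ for the $G$-average of $p_k$ over $Q$.

2. **Explore at all scales.** Find $q\in\mathcal V$ that maximizes
$$\Phi(q)=\sum_k\sum_{Q}G(Q)\log\big(q_k(Q)+\tau_Q\big)$$
to within $\epsilon^2$, where $Q$ ranges over the cubes of all levels. Play $q$ throughout the epoch.

3. **Estimate the values.** Let $\mathcal L_k$ consist of the maximal cubes with $q_k(Q)\le\tau_Q$. These partition the grid, because $\tau_Q=1$ for cells. For $Q\in\mathcal L_k$ put
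$$\hat\pi_k(Q)=\frac{\sum_{t=n+1}^{2n}r_{t,a_t}\mathrm I(x_t\in Q^+,\,a_t=k)}{n\,G(Q^+)\,q_k(Q^+)},$$
or $\hat\pi_k(Q)=0$ if $Q$ is the whole space. Define
$$\hat V(p)=\sum_k\sum_{Q\in\mathcal L_k}G(Q)\,p_k(Q)\,\hat\pi_k(Q).$$

4. **Eliminate.** Find $\hat p\in\mathcal V$ that maximizes $\hat V$ to within $\Delta_n$. Remove from $\mathcal V$ every $p$ with $\hat V(p)<\hat V(\hat p)-3\Delta_n$.

In step 3, a rarely called classifier is estimated on a large cube. This creates a large bias, but step 2 ensures that no remaining policy calls that classifier there often.

### B. Analysis of the regret of MER

The first two lemmas show that $\mathcal P$ is small and contains a policy almost as good as the benchmark.

*Lemma 1:* **Complexity of the relaxations.** If a tensor $Z$ on $[s]^D$ has independent symmetric entries, then
$$\mathrm E\|Z\|_{\mathcal R}\le Cs^{\kappa/2}\log(2s)\,\mathrm E\|Z\|_2 .$$

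*Lemma 2:* **Rounding the benchmark.** For $J\in\mathcal J$, some policy $p$ has $V(p)\ge V^*-L\epsilon$ and $p_k\in\Lambda\mathcal C_m$ for all $k$.

The next two lemmas concern one epoch. In both, $\mathcal V$ is the set of policies at its start.

*Lemma 3:* **Coverage.** Let $B=K(\bar\ell+1)$. Every $p\in\mathcal V$ satisfies
$$\sum_k\sum_{Q\in\mathcal L_k}\frac{G(Q)\,p_k(Q)}{\tau_Q}\le4B .$$

*Lemma 4:* **Accuracy of the estimates.** For $J\in\mathcal J$, with probability at least $1-T^{-2}$, we have $|\hat V(p)-V(p)|\le\Delta_n$ for all $p\in\mathcal V$.

Together these give the regret bound.

*Theorem 1:* For every $J\in\mathcal J$ and $T\ge2$, MER has regret
$$R(T)\le C\,T^{\gamma(\kappa)}(\log T)^{D+1}.$$
With the semidefinite relaxation, $\kappa=D/2$ and the running time is $CT^{O(1)}$, where the exponent is an absolute constant.

## V. Lower Bounds

### A. The hard streams

Let $\psi$ be the triangle wave of period one that is linear between $\psi(0)=0$, $\psi(1/4)=1$, $\psi(3/4)=-1$ and $\psi(1)=0$. Take any integer $m\ge1$ and signs $u^d_j$, for $d\le D$ and $j\le m$. For $x$ in cell $i$ define
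$$W_d(x)=u^d_{i_d}\psi(mx^d),\qquad W=\prod_dW_d,\qquad \Psi(x)=\prod_d\psi(mx^d).$$
Put $c_0=\min(1,L)/(4D)$, $h=c_0m^{-\alpha}$, $\theta=h/T^2$ and $g=4^{-D}$.

In the stream $J_u$, contexts are uniform, and rewards are conditionally independent with
$$\pi_1=\frac{1+hW}{2},\qquad \pi_2=\frac12-\theta\sum_dW_d,\qquad \pi_k=0\quad(k>2).$$
The marginals of classifier 2 steer the benchmark toward a region where classifier 1 is good.

*Lemma 5:* **Low regret forces correlation.** We have $J_u\in\mathcal J$. Let $A_t=\mathrm I(a_t=1)$ and $U=\sum_tA_tW(x_t)$. For $T\ge2D$, every learner has
$$R(T)\ge\tfrac h2\,(gT-\mathrm EU-1)\quad\text{on }J_u.$$

### B. Unconditional and computational bounds

*Theorem 2:* The following hold for all large $T$.

(a) Every learner, even one that observes all of $r_t$ after each slot, has $R(T)\ge cT^{\gamma(1)}$ for some $J\in\mathcal J$.

(b) Every statistical-query learner has $R(T)\ge cT^{\gamma(D)}/(\log T)^\alpha$ for some $J\in\mathcal J$ and some valid answers to its queries. Here $c$ also depends on $c_1$.

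*Theorem 3:* Let $D\ge3$ and $0\le\beta\le\alpha$, and assume XOR$(D,\beta)$. Then no polynomial-time learner has $\sup_{J\in\mathcal J}R(T)=O(T^{\gamma'})$ with
$$\gamma'<\gamma(D/2-\alpha+\beta).$$
This holds even if the learner observes all of $r_t$ after each slot.

Taking $\beta=\alpha$ and using Theorem 1, the optimal polynomial-time exponent under XOR$(D,\alpha)$ is exactly
$$\gamma(D/2)=\frac{D+2\alpha}{D+4\alpha}.$$
Taking $\beta=0$ gives the lower bound $D/(D+2\alpha)$. For $D=2$, MER is both efficient and optimal up to logarithms, with no hardness assumption.

For $\alpha=1$, MER beats the exponent $0.781$ of [1] on $\mathcal J$ whenever $D\le5$. That exponent is unattainable in polynomial time for $D\ge6$ under XOR$(D,1)$, and for $D\ge8$ under XOR$(D,0)$.

*Remark 1:* The analysis in [1] calls a classifier near-optimal when its marginal accuracy is close to the best. This does not bound the regret, which is charged in joint accuracy. Indeed, in the construction above keep $h=c_0$ constant and take $m=\lceil CT\rceil$. For large $T$ the marginals are still $(L,\alpha)$-Hölder, and the proof of Theorem 2(a) gives $R(T)\ge cT$ for every learner. So [1, Theorem 1] cannot hold uniformly under the marginal similarity property alone. This is why Definition 1 asks for joint smoothness.

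## VI. Conclusion

For one learner with independent context types and jointly smooth accuracies, the marginal benchmark reduces the statistical dimension from $D$ to one. A semidefinite relaxation reduces it to $D/2$ efficiently, with no loss in the exponent from bandit feedback. Under the small-bias XOR hypothesis, no efficient learner can go further.

Our lower bounds are worst-case bounds, and the hard stream depends on the horizon. We do not know whether constant-noise XOR hardness alone gives the exact exponent. We have also not extended the algorithm to cooperating learners.

## Appendix

### A. Proof of Lemma 1

Condition on the moduli $z_i=|Z_i|$ and normalize so that $\sum_iz_i^2=1$. For any $M$ sign tensors, the expected maximum of $|\langle Z,P\rangle|$ is at most $\sqrt{2\log(2M)}$. This settles $\mathcal C_s$, which has at most $2^{Ds}$ extreme points.

For $P\in\mathcal S_s$ there are unit vectors $v_S$, $|S|\le D$, with $\langle v_S,v_{S'}\rangle=y_{S\triangle S'}$. Split the types into two groups and flatten $Z$ accordingly into a matrix. Each entry of $P$ is then an inner product of a unit row vector and a unit column vector. Suppose the flattened $Z$ is supported on $n_1$ rows and $n_2$ columns. Grothendieck's inequality lets us replace these vectors by signs at the cost of a constant factor, so
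$$\mathrm E\|Z\|_{\mathcal R}\le C\sqrt{n_1+n_2}.\tag{1}$$
This settles even $D$.

For odd $D$, put $n=s^{(D-1)/2}$ and $\omega=s^{-D/2}$. Index the entries by $(j,a,b)\in[s]\times[n]\times[n]$, where $a$ and $b$ each collect $(D-1)/2$ types.

Call $(j,a)$ *heavy* if $\sum_bz_{jab}^2>\omega$. There are at most $1/\omega$ heavy pairs, and $n\le1/\omega$. By (1), the entries with heavy $(j,a)$ contribute at most $Cs^{D/4}$. The same holds with $a$ and $b$ exchanged. After deleting both kinds of entries, we may assume
$$\rho_{ja}:=\sum_bz_{jab}^2\le\omega,\qquad \rho'_{jb}:=\sum_az_{jab}^2\le\omega,\qquad \sum z_{jab}^2\le1.$$

Let $w_j=\sum_a\rho_{ja}+1/s$, so that $\sum_jw_j\le2$. Let $Z_j$ be the $n\times n$ slice of $Z$, and put
$$M_j=w_j^{-1}\big(Z_j\otimes Z_j-\mathrm E[Z_j\otimes Z_j]\big),$$
with rows $(a,a')$ and columns $(b,b')$. Since $P_{jab}=\langle v_j,v_{a\cup b}\rangle$, Cauchy–Schwarz gives
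$$\langle Z,P\rangle^2\le2\sum_j\frac1{w_j}\Big\|\sum_{a,b}Z_{jab}v_{a\cup b}\Big\|^2\le2s+2\sum_j\sum_{a,a',b,b'}(M_j)_{aa',bb'}\langle v_{a\triangle a'},v_{b\triangle b'}\rangle .$$

Let $\Gamma$ be the diagonal matrix with entries
$$\Gamma_{aa'}=\frac s{n^2}+\sum_j\frac{\rho_{ja}\rho_{ja'}}{w_j^2},$$
and define $\Gamma'$ in the same way from $\rho'$. Both have trace at most $2s$. With $X_j=\Gamma^{-1/2}M_j\Gamma'^{-1/2}$ we obtain
$$\|Z\|_{\mathcal R}^2\le2s+4s\Big\|\sum_jX_j\Big\|.\tag{2}$$

The matrices $X_j$ are independent and centered. By [22, Theorem I],
$$\mathrm E\Big\|\sum_jX_j\Big\|\le C\sqrt{v\log(2n)}+C\log(2n)\big(\mathrm E\max_j\|X_j\|^2\big)^{1/2},\tag{3}$$
where $v$ is the larger of $\|\sum_j\mathrm EX_jX_j^\top\|$ and $\|\sum_j\mathrm EX_j^\top X_j\|$.

*The variance term.* Row $(a,a')$ of $\mathrm EM_jM_j^\top$ can be nonzero only in columns $(a,a')$ and $(a',a)$. Those entries lie in $[0,\rho_{ja}\rho_{ja'}/w_j^2]$. Hence $\sum_j\mathrm EM_jM_j^\top\preceq2\Gamma$, and symmetrically for $\Gamma'$. Since $\Gamma,\Gamma'\succeq(s/n^2)I$, it follows that $v\le2n^2/s$.

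*The maximum term.* We have $\|\mathrm E[Z_j\otimes Z_j]\|\le\omega$, because this matrix is nonnegative with row and column sums at most $\omega$. Therefore $\|X_j\|\le n^2(\|Z_j\|^2+\omega)$. The tail bound for matrix Rademacher series [23] gives $\Pr(\|Z_j\|\ge t)\le2ne^{-t^2/(2\omega)}$. Consequently
$$\big(\mathrm E\max_j\|X_j\|^2\big)^{1/2}\le Cn^2\omega\log(2s)=C\frac n{\sqrt s}\log(2s).$$

Now (2) and (3) give $\mathrm E\|Z\|_{\mathcal R}^2\le Cs^{D/2}\log^2(2s)$. ∎

### B. Proof of Lemma 2

For each type $d$ and interval $j$, independently draw a representative $\xi_{d,j}$ from $H_d$ conditioned on that interval. Choose it arbitrarily in the interval if the interval has mass zero. For $x$ in cell $i$, put $\xi(x)=(\xi_{d,i_d})_d$.

Because $H$ is a product measure, $\xi(x)$ has law $H$. It also lies in the same cell as $x$. So the policy $x\mapsto k^*(\xi(x))$ has expected value at least $V^*-L\epsilon$. Fix representatives that attain this value.

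Give the symbol $(d,j)$ the score $\max_k\pi_k^d(\xi_{d,j})$, and label it by the smallest maximizer $k(d,j)$. Rank the symbols by decreasing score, then by increasing label, then arbitrarily. Writing $\rho(d,j)\in\{0,\dots,Dm-1\}$ for the rank, the policy is
$$p_k(i)=\sum_d\mathrm I\big(k(d,i_d)=k\big)\prod_{d'\ne d}\mathrm I\big(\rho(d,i_d)<\rho(d',i_{d'})\big).$$

Write ranks with $z=\lceil\log_2(Dm)\rceil$ bits, most significant first. Let $\sigma$ assign independent random signs to binary strings. Then
$$\mathrm I(\rho<\rho')=\sum_{e=1}^z\mathrm E\big[(1-\rho_e)\sigma(\rho_{<e})\cdot\rho'_e\,\sigma(\rho'_{<e})\big].$$
Apply this to each of the $D-1$ comparisons, with independent copies of $\sigma$. This writes $p_k$ as a sum of $Dz^{D-1}=\Lambda$ averages of rank-one tensors whose factors lie in $[-1,1]$. ∎

### C. Proof of Lemma 3

Let $\Phi'$ be the derivative of $\Phi$ at $q$ in the direction $p-q$. Along the segment from $q$ to $p$, the second derivative is at least $-B/\epsilon^2$. A step of length $\epsilon^2$ can gain at most $\epsilon^2$, so $\Phi'\le1+B/2\le B$. Therefore
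$$\sum_{k,Q}\frac{G(Q)p_k(Q)}{q_k(Q)+\tau_Q}=\Phi'+\sum_{k,Q}\frac{G(Q)q_k(Q)}{q_k(Q)+\tau_Q}\le2B .$$
For $Q\in\mathcal L_k$, the denominator on the left is at most $2\tau_Q$. ∎

### D. Proof of Lemma 4

*Step 1: the context estimate.* Fix $d$, and write $h_j=H_d(j)$ and $g_j=G_d(j)$. By Bernstein's inequality,
$$|N_{d,j}-nh_j|\le\sqrt{nh_j\lambda}+\lambda/3$$
except with probability $2e^{-\lambda/2}$. Since $n\ge m\lambda$, this implies
$$g_j\ge\frac{h_j}4+\frac{\lambda}{12n},\qquad |g_j-h_j|\le\sqrt{\frac{h_j\lambda}n}+\frac{2\lambda+h_jm\lambda}{n}.$$
Hence $\sum_j(g_j-h_j)^2/g_j\le Cm\lambda/n$.

For a cube $Q$, let $\chi(Q)^2=\sum_{i\in Q}(H(i)-G(i))^2/G(i)$. Let $\chi$ be its value for the whole space. Since $1+\chi^2$ is multiplicative over types, with probability at least $1-2Dme^{-\lambda/2}$ we have
$$H\le4^DG,\qquad \chi^2\le Cm\lambda/n.\tag{4}$$
From now on, condition on the first $n$ slots and on the choice of $q$, and assume (4). Replacing $H$ by $G$ in $V(p)$ changes it by at most $\|H-G\|_1\le\chi$.

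*Step 2: the bias from smoothing.* For $Q\in\mathcal L_k$, let $\tilde\pi_k(Q)$ be the average of $\pi_k(i)$ over $i\in Q^+$ with weights $G(i)q_k(i)$. Set it to zero if $Q$ is the whole space.

The side length of $Q$ raised to the power $\alpha$ equals $\epsilon/\tau_Q$. So in both cases $|\tilde\pi_k(Q)-\pi_k(i)|\le C\epsilon/\tau_Q$ for all $i\in Q$. By Lemma 3, replacing $\pi_k(i)$ by $\tilde\pi_k(Q)$ changes the value of any $p\in\mathcal V$ by at most $CB\epsilon$.

*Step 3: the bias from using $G$.* For $Q\in\mathcal L_k$ other than the whole space, maximality gives $q_k(Q^+)>\tau_{Q^+}\ge\tau_Q/2$. By Cauchy–Schwarz,
$$|\mathrm E\hat\pi_k(Q)-\tilde\pi_k(Q)|\le\frac{\sum_{i\in Q^+}|H(i)-G(i)|\,q_k(i)}{G(Q^+)q_k(Q^+)}\le\frac{\sqrt2\,\chi(Q^+)}{\sqrt{G(Q)\tau_Q}}.$$
Multiply by $G(Q)p_k(Q)$ and sum over $k$ and $Q$. A second use of Cauchy–Schwarz, with Lemma 3, bounds the total by
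$$\sqrt2\,\Big(\sum_{k,Q}\chi(Q^+)^2\Big)^{1/2}(4B)^{1/2}\le CB\chi .$$

*Step 4: the noise.* For $p\in\mathcal P$, the tensor of level-$\ell$ averages $(p_k(Q))_Q$ lies in $\Lambda\mathcal R_{2^\ell}$. To see this, choose one grid interval inside each level-$\ell$ interval of each type, independently according to $G_d$. The resulting subtensor of $p_k$ lies in $\Lambda\mathcal R_{2^\ell}$. Its expectation is $(p_k(Q))_Q$, and the set is convex.

Fix $k$, a level $\ell\ge1$, and one of the $2^D$ positions that a cube can occupy in its parent. The cubes of $\mathcal L_k$ with this level and position have disjoint parents. Their contribution to $\hat V(p)-\mathrm E\hat V(p)$ is therefore at most $\Lambda F$ in absolute value, where
$$F=\Big\|\sum_t(Y_t-\mathrm EY_t)\Big\|_{\mathcal R}.$$
Here the $Y_t$ are i.i.d. tensors on $[2^\ell]^D$ with at most one nonzero entry. At each such cube $Q$, the entry of $Y_t$ is
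$$\frac{G(Q)\,r_{t,a_t}\mathrm I(x_t\in Q^+,\,a_t=k)}{n\,G(Q^+)\,q_k(Q^+)}.$$

Put $\tau=\epsilon2^{(\ell-1)\alpha}\ge1/m$. By (4),
$$\|Y_t\|_2\le\frac1{n\tau},\qquad \sum_t\mathrm E\|Y_t\|_2^2\le\frac{4^D}{n\tau}.$$
Symmetrize with random signs $\sigma_t$. Given the $Y_t$, the entries of $\sum_t\sigma_tY_t$ are independent and symmetric. Lemma 1 then gives
$$\mathrm EF\le C\log T\sqrt{\frac{2^{\ell\kappa}}{n\tau}}\le C\log T\sqrt{\frac{m^\kappa}{n}}.$$
The last inequality uses $\kappa\ge\alpha$: at coarse levels, the lower complexity compensates for the lower sampling rate.

Replacing $Y_t$ by zero changes $F$ by at most $\|Y_t\|_2$. So the Doob martingale of $F$ has increments at most $2/(n\tau)$ and total conditional variance at most $4^D/(n\tau)$. By Freedman's inequality, except with probability $e^{-\lambda}$,
$$F\le\mathrm EF+C\sqrt{\frac\lambda{n\tau}}+\frac{C\lambda}{n\tau}\le\mathrm EF+C\sqrt{\frac{m\lambda}n}.$$

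Summing over the $2^DK\bar\ell$ choices bounds the noise by $C(\log T)^{D+1}\sqrt{m^\kappa/n}$. The errors of Steps 1–3 are no larger, because $\kappa\ge1$ and $\epsilon\le\sqrt{m^\kappa/n}$. For large $C_1$, the failure probabilities sum to at most $T^{-2}$. ∎

### E. Proof of Theorem 1

Let $p^\star$ maximize $V$ over $\mathcal P$. By Lemma 2, $V(p^\star)\ge V^*-L\epsilon$. Except with probability $1/T$, the conclusion of Lemma 4 holds in every completed epoch. Assume that it does.

Every $p\in\mathcal P$ with $V(p)\ge V(p^\star)-1/T$ survives every epoch. Indeed, $\Delta_n\ge1/T$, so
$$\hat V(p)\ge V(\hat p)-2\Delta_n\ge\hat V(\hat p)-3\Delta_n.$$
Conversely, every survivor of epoch $n$ satisfies
$$V(p)\ge\hat V(\hat p)-4\Delta_n\ge\hat V(p^\star)-5\Delta_n\ge V(p^\star)-6\Delta_n.$$
Summing over the epochs gives
$$R(T)\le1+2n_0+LT\epsilon+\sum_n12n\Delta_n\le C(\log T)^{D+1}\sqrt{m^\kappa T}.$$
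This is the claimed bound, since $m\le2T^{1/(\kappa+2\alpha)}$.

For the running time, let $\kappa=D/2$. Then $m^D\le2^DT^2$, so the $K$ moment matrices have order $O(T^2)$. Use as coordinates $p_1,\dots,p_{K-1}$ and the moments not determined by $p$. All of them lie in $[-1,1]$.

Consider the point with $p\equiv1/K$ and $y_S=1/(K\Lambda)$ for all $S\neq\emptyset$. Its moment matrices are $\succeq I/2$, so the initial feasible set contains a ball of radius $T^{-O(1)}$. Shrink this ball toward $p^\star$ by the factor $1/T$. The result lies in every later feasible set, by the survival property above.

The constraints have a polynomial-time separation oracle, and both objectives are concave with polynomially bounded gradients. The ellipsoid method [24] therefore performs steps 2 and 4 in time $CT^{O(1)}$. If it exceeds this time, which can happen only on the failure event, MER acts arbitrarily thereafter. ∎

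### F. Proof of Lemma 5

Each $W_d$ is continuous and satisfies
$$|W_d(x)-W_d(x')|\le\min(2,\,4m\|x-x'\|_\infty)\le4(m\|x-x'\|_\infty)^\alpha.$$
With the choice of $c_0$, this gives $J_u\in\mathcal J$.

The $W_d$ are independent and uniform on $[-1,1]$. Since $D\ge2$, we have $\pi_1^d=1/2$ and $\pi_2^d=1/2-\theta W_d$. So, almost surely, the benchmark calls classifier 1 on the event $\mathcal E=\{W_d>0\text{ for all }d\}$ and classifier 2 otherwise.

Now $\mathrm E[W\,\mathrm I(\mathcal E)]=g$ and $\mathrm E[W_d\,\mathrm I(\mathcal E^c)]\le0$, so $V^*\ge(1+hg)/2$. The learner earns at most $T/2+\frac h2\mathrm EU+TD\theta$, and $TD\theta\le h/2$. ∎

### G. Proof of Theorem 2

Let $u$ be uniform. By Lemma 5, it suffices to show that $\mathrm EU\le gT/2$ on average over $u$. This gives $R(T)\ge chT$ for some $u$.

(a) Condition on $x_t$, lying in cell $i$, and on all signs except $u^1_{i_1}$. Flipping that sign reverses $W(x_t)$. It affects an earlier slot only if that slot's first context lies in interval $i_1$, which has probability $1/m$.

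The two laws of the past therefore have Kullback–Leibler divergence at most $Ch^2T/m$. By Pinsker's inequality,
$$\mathrm E[A_tW(x_t)]\le Ch\sqrt{T/m}.$$
Take $m=\lceil C'T^{1/(1+2\alpha)}\rceil$ with $C'$ large.

(b) Let $J_0$ have uniform contexts and independent fair rewards $r_1,r_2$, the other rewards being zero. With $\zeta_k=2r_k-1$, the density of $J_u$ with respect to $J_0$ is
$$(1+h\zeta_1W)\Big(1-2\theta\zeta_2\sum_dW_d\Big)\ge\frac12 .$$
Thus $\mathrm{Var}_u\phi\ge\frac12\mathrm{Var}_0\phi$ for every query.

Normalize a query so that $\mathrm E_0\phi=0$ and $\mathrm E_0\phi^2=1$. Then $f(u)=\mathrm E_u\phi$ is a multilinear polynomial of degree at most $D$. Its main term is
$$h\sum_i\mathrm E_0\big[\phi\,\zeta_1\Psi\,\mathrm I(x\in i)\big]\prod_du^d_{i_d}.$$
By Cauchy–Schwarz in each cell, this term has $L^2$ norm at most $hm^{-D/2}$. The remainder is at most $4D\theta\le T^{-2}$.

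Hypercontractivity [25, Theorem 9.23] states that
$$\Pr\big(|f|\ge t\|f\|_2\big)\le\exp\Big(-\frac D{2e}t^{2/D}\Big)\qquad\text{for }t\ge(2e)^{D/2}.$$
Take $t=(C\log T)^{D/2}$ and $m=\lceil C'(T\log^DT)^{1/(D+2\alpha)}\rceil$, with $C$ and then $C'$ large. Then $|f(u)|\le1/\sqrt{2T}$, except with probability $T^{-c_1-1}$. In that case $\mathrm E_0\phi$ is a valid answer.

Answer $\mathrm E_0\phi$ whenever it is valid, and $\mathrm E_u\phi$ otherwise. Except with probability $1/T$, the run coincides with the run in which all answers come from $J_0$. That run is independent of $u$, so it has $\mathrm EU=0$. Hence $\mathrm EU\le2$ in the actual run, and $R(T)\ge chT\ge cT^{\gamma(D)}/(\log T)^\alpha$. ∎

### H. Proof of Theorem 3

Let $\nu=D/2+\alpha+\beta$, and suppose that a polynomial-time learner has exponent $\gamma'<1-\alpha/\nu$. Choose $\eta\in(0,1/4)$ with $\gamma'<1-\alpha/(\nu-2\eta)$.

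Given an XOR instance on $N$ variables, put $m=\lfloor N/D\rfloor$ and $T=\lceil m^{\nu-2\eta}\rceil$. Then
$$h\le\delta,\qquad \sup_uR(T)=o(hT),\qquad h^2T\to\infty .$$
The first relation uses $\beta\le\alpha$ and $N\le2Dm$. The last uses $D/2-\alpha\ge1/2>2\eta$.

Fix $D$ disjoint blocks of $m$ variables. Keep only the samples with one variable in each block, which in expectation is a constant fraction of them. Each retained sample is a uniform cell together with a sign. Simulate slot $t$ as follows.

1. With probability $h/\delta$, let $(i_t,b_t)$ be the next retained sample. Otherwise, let it be a uniform cell with a fair sign.
2. Draw $x_t$ uniformly from cell $i_t$ and obtain the learner's action.
3. Draw $r_{t,1}$ with mean $(1+b_t\Psi(x_t))/2$ and a fair $r_{t,2}$. Set the other rewards to zero, and reveal $r_t$.

The learner reads only polynomially many bits, so finite precision adds a negligible error.

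The expected number of samples consumed is $O(Th/\delta)=O(N^{D/2+2\beta-2\eta})$. By Markov's inequality, the supply in Definition 2 suffices with probability $1-o(1)$. We may therefore analyze the simulation with an unlimited supply.

The test outputs "planted" if
$$\Sigma:=\sum_tA_t\Psi(x_t)b_t\ \ge\ ghT/8 .$$

*Null case.* Here $\Sigma$ is a sum of martingale differences with $\mathrm E\Sigma^2\le T$. The test outputs "planted" with probability at most $64/(g^2h^2T)=o(1)$.

*Planted case.* Given $u$, the context $x_t$ and the past, the mean of $\Psi(x_t)b_t$ is $hW(x_t)$. So the simulated stream is $J_u$, except that $r_2$ is fair. The two streams are within total variation distance $TD\theta\le1/T$.

Lemma 5 now shows that, in the simulation and for large $N$,
$$\mathrm EU\ge gT-3-2R(T)/h\ge gT/2.$$
Since $U\le T$, it follows that $\Pr(U\ge gT/4)\ge g/4$.

Finally, $\Sigma-hU$ is a sum of martingale differences with second moment at most $T$. So $|\Sigma-hU|\le ghT/8$ with probability $1-o(1)$, and the test outputs "planted" with probability at least $g/4-o(1)$.

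The test runs in polynomial time and has advantage $g/4-o(1)$. This contradicts XOR$(D,\beta)$. ∎
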